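# Joint Estimation and Localization with Discontinuous Observation Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor network can estimate a static target while it localizes itself, by feeding Jacobi location estimates into a distributed linear filter. The known guarantee for this procedure assumes that the observation models are continuous in the sensor locations. We study linear Gaussian models that are only bounded and measurable. When observability is robust to small location errors, we give necessary and sufficient conditions for mean-square and for strong consistency. The second condition is an integral test whose critical length at distance $r$ from the true configuration is $r/\log\log(1/r)$. It implies strong consistency at almost every observable configuration, even for nowhere continuous models. For robustly observable models that are constant on polyhedral cells, we find the limit law of the estimates when sensors lie on cell boundaries, and the $t^{-1/2}$ term of the mean-square error under random deployment.

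## I. Introduction

Sensors that monitor a field must know where they are before their readings can be interpreted. Atanasov, Tron, Preciado, and Pappas [1] proposed to run localization and estimation together, with each sensor evaluating its observation model at its current location estimate. Their analysis assumes continuity of the models. Yet fields are commonly discretized into cells, so that the model jumps when a sensor crosses a boundary. A simulation in [1] shows that the error does not vanish when sensors are placed on such boundaries.

This paper asks what the procedure needs in place of continuity, and what it does when that requirement fails. The filter never discards a measurement, so it averages the observation model along the whole random path of the location estimates. The answer depends on how long this path can stay where the model is wrong.

***Assumptions and contributions.*** The target is static, the graph is connected, and all measurements are linear and Gaussian. The observation models are bounded Borel functions of the locations. The algorithm is that of [1], with positive definite priors and without regularization.

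- Under robust observability, we characterize mean-square consistency and strong consistency by two different geometric conditions (Theorem 1). This is the main result.
- We prove strong consistency at almost every observable configuration, with no continuity assumption (Theorem 2).
- For robustly observable cell-based models, we find the limit law and the set of limit points of the estimates (Theorem 3). We also compute the contribution of the boundaries to the error of a randomly deployed network (Theorem 4).

***Related work.*** The filter specializes the rule of Rahnama Rad and Tahbaz-Salehi [2], and the localization step extends the algorithm of Barooah and Hespanha [3]. For continuous models and any strongly consistent localizer, [1, Thm. 3] gives an asymptotic mean-square error of order $\delta^2$, where $\delta$ is a regularization parameter. Other methods for joint localization and tracking [4]–[6] do not address discontinuous models.

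The closest probabilistic results that we know concern averages of a bounded function along a random walk. Dolgopyat, Lenci, and Nándori [7] prove a weak law when the function has an average over large cubes. They show that the strong law can fail, and they prove it under additional regularity. We study the small-scale counterpart, in which the walk is replaced by its running mean. We have not found a necessary and sufficient condition for the strong law in either setting. The form of our test recalls Prokhorov's criterion for independent summands [8].

For Brownian motion in continuous time, an almost-everywhere statement like Theorem 2 follows from Wiener's local ergodic theorem [9]. We instead verify our test using the Marcinkiewicz integral [10]. The boundary results rest on Lévy's arcsine law [11] and the invariance idea of Erdős and Kac [12]. Hjort and Fenstad [13] used Brownian occupation times to count how often an estimator misses its target.

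***Paper organization.*** Sec. II describes the model and the algorithm. Sec. III gives the consistency criteria, and Sec. IV treats cell boundaries. The proofs are in the appendices.

## II. Problem Formulation

Let $n\ge2$ sensors with configurations $x_i\in\mathbb R^d$ communicate over a connected undirected graph, and let $\mathcal N_i$ be the set of neighbors of sensor $i$. Sensor 1 fixes the reference frame, so $x_1=0$. The unknown configuration is $x=(x_2,\dots,x_n)\in\mathbb R^N$, where $N=(n-1)d$. At times $t=0,1,\dots$ the sensors measure a fixed target $y\in\mathbb R^{d_y}$ and their relative configurations:

$$
\begin{aligned}
z_i(t)&=H_i(x_i)y+v_i(t), & v_i(t)&\sim\mathcal N(0,V_i(x_i)),\\
s_{ij}(t)&=x_j-x_i+\chi_{ij}(t), & \chi_{ij}(t)&\sim\mathcal N(0,\mathcal E_{ij}).
\end{aligned}
$$

There is one relative measurement per edge, so $s_{ji}=-s_{ij}$ and $\mathcal E_{ji}=\mathcal E_{ij}\succ0$. The noises are otherwise independent.

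**Assumption (Bounded Models).** *The functions $H_i$, $V_i$, and $V_i^{-1}$ are bounded and Borel measurable.*

The location estimates start from deterministic values, with $\hat x_1(t)\equiv0$. With $D_i=\sum_{j\in\mathcal N_i}\mathcal E_{ij}^{-1}$, each sensor $i\ge2$ runs the Jacobi update

$$
\hat x_i(t+1)=D_i^{-1}\sum_{j\in\mathcal N_i}\mathcal E_{ij}^{-1}\Big(\hat x_j(t)-\frac1{t+1}\sum_{\tau=0}^t s_{ij}(\tau)\Big).\tag{1}
$$

Write $\hat H_{i,t}=H_i(\hat x_i(t))$ and $\hat V_{i,t}=V_i(\hat x_i(t))$. The target estimates are $\hat y_i(t)=\Omega_{i,t}^{-1}\omega_{i,t}$, where

$$
\begin{aligned}
\omega_{i,t+1}&=\sum_j\kappa_{ij}\omega_{j,t}+\hat H_{i,t}^T\hat V_{i,t}^{-1}z_i(t),\\
\Omega_{i,t+1}&=\sum_j\kappa_{ij}\Omega_{j,t}+\hat H_{i,t}^T\hat V_{i,t}^{-1}\hat H_{i,t}.
\end{aligned}\tag{2}
$$

The priors are deterministic, with $\Omega_{i,0}\succ0$. The stochastic matrix $\mathcal K=[\kappa_{ij}]$ has $\kappa_{ij}>0$ exactly when $j\in\mathcal N_i\cup\{i\}$. Its stationary distribution is $\pi$.

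Let $L$ be the $N\times N$ matrix with diagonal blocks $D_i$ and off-diagonal blocks $-\mathcal E_{ij}^{-1}$ on edges, for $i,j\ge2$. Let $D$ be its block diagonal part. It is shown in [1, App. B] that $L\succ0$ and that $P=I-D^{-1}L$ has spectral radius less than one. Put $\Sigma=L^{-1}$.

A location error $u=(u_2,\dots,u_n)$, with $u_1=0$, determines an *information matrix* and a *mismatch*:

$$
\begin{aligned}
M(u)&=\sum_j\pi_j\,(H_j^TV_j^{-1}H_j)(x_j+u_j),\\
f(u)&=\sum_j\pi_j\,(H_j^TV_j^{-1})(x_j+u_j)\,\big[H_j(x_j)-H_j(x_j+u_j)\big]y.
\end{aligned}
$$

The network is *observable* at $x$ if $M(0)\succ0$, which is the rank condition of [1]. It is *robustly observable* at $x$ if there are $\mu,r_*>0$ such that $M(u)\succeq\mu I$ whenever $\|u\|\le r_*$. The two notions coincide for continuous models.

**Problem (Consistency without Continuity).** *Determine the models and configurations for which (1)–(2) gives $\hat y_i(t)\to y$ in mean square or almost surely. Describe the estimates when sensors lie on cell boundaries.*

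## III. Consistency without Continuity

The relevant quantity is the size of the largest nearby ball on which the mismatch does not average out. Let $B(a,\rho)$ denote an open ball in $\mathbb R^N$, and let $f_\rho(a)$ be the mean of $f$ over it. Define

$$
R_\varepsilon(r)=\sup\{\rho:\ B(a,\rho)\subseteq B(0,r)\text{ and }\|f_\rho(a)\|>\varepsilon\text{ for some }a\},
$$

with $\sup\emptyset=0$. With the convention $e^{-\infty}=0$, consider the conditions

$$
\lim_{r\to0}\frac{R_\varepsilon(r)}r=0\quad\text{for every }\varepsilon>0,\tag{W}
$$

$$
\int_0^1\exp\Big(-\frac{\varepsilon r}{R_\varepsilon(r)}\Big)\frac{dr}r<\infty\quad\text{for every }\varepsilon>0.\tag{S}
$$

**Theorem 1.** *Suppose that the network is robustly observable at $x$. Fix a target $y$ and a sensor $i$.*

*(a) Convergence of $\hat y_i(t)$ to $y$ in probability, convergence to $y$ in mean square, and condition (W) are equivalent.*

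*(b) The probability that $\hat y_i(t)\to y$ is one if (S) holds, and zero otherwise.*

Neither condition involves the covariances $\mathcal E_{ij}$. Continuous models satisfy both, because $R_\varepsilon(r)=0$ for small $r$.

The exponent in (S) balances two costs. At time $T$, a location error of size $r$ has log-probability of order $-Tr^2$. Remaining in a ball of radius $R$ for a further time comparable to $T$ has log-probability of order $-1/(TR^2)$. These are the costs behind the laws of the iterated logarithm of Khinchin and of Chung. Their sum, at the most favorable $T$, is of order $-r/R$. In particular, (S) holds if $R_\varepsilon(r)=o\big(r/\log\log(1/r)\big)$ for every $\varepsilon$.

This scale is sharp. Take two scalar sensors on a line, with $y\ne0$, unit noise variances, and $H_1=1$. Let $H_2(x_2+u)$ equal 2 on the intervals $[2^{-j},(1+w_j)2^{-j}]$ and 1 elsewhere, where $1>w_j\downarrow0$. For small fixed $\varepsilon$, $R_\varepsilon(2^{-j})$ is comparable to $w_{j+1}2^{-j}$. The filter is therefore always mean-square consistent. It is strongly consistent exactly when $\sum_je^{-c/w_j}<\infty$ for all $c>0$, which by monotonicity means $w_j\log j\to0$.

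However irregular the models are, the configurations at which they cause a failure form a null set.

**Theorem 2.** *There is a Lebesgue null set $\mathcal Z\subset\mathbb R^N$, depending only on the functions $H_j$ and $V_j$, with the following property. If $x\notin\mathcal Z$ and the network is observable at $x$, then $\hat y_i(t)\to y$ almost surely for every $y$ and $i$. If the network is also robustly observable at $x$, the convergence holds in mean square too.*

Strong consistency of the localizer would not suffice here. For example, rounding $\hat x(t)$ to multiples of $1/t$ preserves strong consistency, but the filter then sees only the values of the models at rational points. Moreover, Bourgain [14] proved that for every fixed sequence of nonzero reals $a_\tau\to0$, the averages $t^{-1}\sum_{\tau\le t}g(x+a_\tau)$ diverge on a set of positive measure for some bounded measurable $g$. Theorem 2 relies on the fresh noise in the relative measurements.

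## IV. Sensors on Cell Boundaries

Call the models *cellular* if $H_j(\xi)$ and $V_j(\xi)$ depend on $\xi\in\mathbb R^d$ only through the signs, in $\{-,0,+\}$, of finitely many nonconstant affine functions $\ell_k(\xi)$. A finite grid of half-open cells is an example.

For $j\ge2$, the hyperplanes $\{\ell_k=0\}$ through $x_j$ divide the directions at $x_j$ into open cones $C_{jc}$. If there are no such hyperplanes, the only cone is $\mathbb R^d$. Let $H_{jc},V_{jc}$ be the values of the model on $x_j+C_{jc}$ near $x_j$. Sensor 1 is given a single index $c$, carrying its true model.

Let $\mathcal S$ be the set of arrays $\theta_{jc}\ge0$ with $\sum_c\theta_{jc}=1$ for each $j$. Under robust observability, the following function is well defined and continuous on $\mathcal S$:

$$
Y(\theta)=\Big(\sum_{j,c}\pi_j\theta_{jc}H_{jc}^TV_{jc}^{-1}H_{jc}\Big)^{-1}\sum_{j,c}\pi_j\theta_{jc}H_{jc}^TV_{jc}^{-1}H_j(x_j)\,y.\tag{3}
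$$

Let $W=(W_2,\dots,W_n)$ be a Brownian motion with covariance $\Sigma$ per unit time. Define $\Theta\in\mathcal S$ by $\Theta_{jc}=\int_0^1\mathbf 1\{W_j(s)\in C_{jc}\}\,ds$ for $j\ge2$.

**Theorem 3.** *Suppose that the models are cellular and the network is robustly observable at $x$. Then, for every $i$, $\hat y_i(t)$ converges in distribution to $Y(\Theta)$, and*

$$
\lim_{t\to\infty}\mathbb E\|\hat y_i(t)-y\|^2=\mathbb E\|Y(\Theta)-y\|^2.
$$

*Almost surely, the set of limit points of $\hat y_i(t)$ is all of $Y(\mathcal S)$.*

Thus the estimates keep wandering unless $Y$ is constant. Scaling down all the covariances $\mathcal E_{ij}$ leaves the limiting error unchanged. If sensor $j$ lies on just one hyperplane, each $\Theta_{jc}$ has the arcsine distribution [11], whatever the graph.

As an illustration, let $y=(y^{(1)},y^{(2)})$ be the concentrations in two cells. Each of three sensors reads its own cell with unit noise, and $\pi$ is uniform. Sensors 1 and 3 are inside cells 1 and 2, respectively. Sensor 2 lies on the common face, which belongs to cell 1. The error in the second cell converges in law to $(y^{(1)}-y^{(2)})\Theta/(1+\Theta)$, with $\Theta$ arcsine distributed. The identity $\mathbb E(a+\Theta)^{-1}=(a^2+a)^{-1/2}$ and its derivative give

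$$
\lim_{t\to\infty}\mathbb E\|\hat y_i(t)-y\|^2=\Big(1-\frac{5\sqrt2}8\Big)\big(y^{(1)}-y^{(2)}\big)^2.
$$

Theorem 3 also shows that the assumption of [1], stated there for the matrices $H_i^TV_i^{-1}H_i$, should be placed on $H_i$ and $V_i$ themselves. Take two scalar sensors on a line with unit noise and uniform $\pi$. Let $H_1=1$, and let $H_2$ jump from $-1$ to $1$ at $x_2$. The information matrices are constant, yet the limit is $(1-\Theta)y$. The regularization of [1] only divides it by $1+\delta$.

Boundaries also matter when no sensor lies exactly on one. Let $\Gamma\subset\mathbb R^N$ be the union of the hyperplanes $\{\ell_k(x_j)=0\}$, $j\ge2$. At a point $x$ on exactly one of them, let $\nu$ be a unit normal and put $\varsigma=(\nu^T\Sigma\nu)^{1/2}$. Thus $\varsigma^2$ is the normal component of the matrix effective resistance [3] between the boundary sensor and sensor 1.

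For $\theta\in[0,1]$, let $Y_x^\pm(\theta)$ be the value of (3) when the true model is the one on side $\pm\nu$ and the opposite side has weight $\theta$. For a standard scalar Brownian motion $W_0$, put $\Theta_w=\int_0^1\mathbf 1\{W_0(s)>ws\}\,ds$.

**Theorem 4.** *Suppose that the models are cellular. Let $x$ be drawn, independently of the noises, from a continuous density $q$ with compact support. Suppose that the network is observable throughout a neighborhood of that support. Then, with $dA$ denoting surface measure,*

$$
\lim_{t\to\infty}\sqrt t\;\mathbb E\|\hat y_i(t)-y\|^2=\int_\Gamma q(x)\,\varsigma(x)\sum_\pm\int_0^\infty\mathbb E\|Y_x^\pm(\Theta_w)-y\|^2\,dw\,dA(x)<\infty.
$$

In the two-cell example, the limit is positive if $y^{(1)}\ne y^{(2)}$ and $q$ is positive at some configuration with sensor 2 on the face. The averaged root-mean-square error then decays as $t^{-1/4}$, compared with $t^{-1/2}$ for known locations.

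At a fixed configuration, the failure can be repaired by the thresholding device familiar from Hodges' estimator and from [15], [16]. At time $t\ge1$, let each sensor $j\ge2$ treat the sign of $\ell_k(\hat x_j(t))$ as zero whenever $|\ell_k(\hat x_j(t))|\le t^{-1/4}$. It uses the model for the resulting sign pattern in (2), or the unmodified model if no point has that pattern.

**Proposition 1.** *For cellular models and every configuration at which the network is observable, the modified filter is strongly consistent and has mean-square error $O(1/t)$. The implied constant depends on the configuration.*

## V. Conclusion

For a static target and a robustly observable network, conditions (W) and (S) are the exact replacements for continuity in the procedure of [1]. They hold at almost every configuration, for all bounded measurable models. At cell boundaries the estimates follow Brownian occupation times, which accounts for a persistent error of the kind observed in [1].

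We have not treated moving targets. The filter then forgets old measurements, so short visits to regions of mismatch matter, and we expect a different criterion.

## Appendix A: Proof of Theorem 1

The letters $c,C$ denote positive constants that do not depend on time and may change from line to line.

Let $e(t)=\hat x(t)-x$. The vectors

$$
\zeta(t)=L^{-1}\Big(-\sum_{j\in\mathcal N_i}\mathcal E_{ij}^{-1}\chi_{ij}(t)\Big)_{i\ge2}
$$

are independent with law $\mathcal N(0,\Sigma)$. Put $S_t=\sum_{\tau<t}\zeta(\tau)$ and $b(t)=S_t/t$, and let $\mathcal F_t$ be generated by $\zeta(0),\dots,\zeta(t-1)$. Update (1) reads $e(t+1)=Pe(t)+(I-P)b(t+1)$. Hence $\Delta=e-b$ satisfies

$$
\Delta(t+1)=P\Delta(t)-P\,\frac{\zeta(t)-b(t)}{t+1}.
$$

The powers of $P$ decay geometrically and $e(t)$ is Gaussian. Therefore, for $t\ge1$,

$$
\mathbb E\|\Delta(t)\|^2\le Ct^{-2},\qquad \mathbb P(\|e(t)\|\ge r)\le Ce^{-ctr^2}.\tag{4}
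$$

Conditionally on $\mathcal F_s$,

$$
b(s+p)\sim\mathcal N\Big(\frac s{s+p}\,b(s),\ \frac p{(s+p)^2}\,\Sigma\Big).\tag{5}
$$

We write $Z$ for an $\mathcal N(0,\Sigma)$ vector. We also use the total variation bound

$$
\|\mathcal N(a,\Sigma')-\mathcal N(0,\Sigma)\|_{TV}\le C\big(\|a\|+\|\Sigma'-\Sigma\|\big).\tag{6}
$$

It follows from Pinsker's inequality when the right side is small, and is trivial otherwise.

For a function $g$ on $\mathbb R^N$, write $\bar g_t=t^{-1}\sum_{\tau=1}^tg(e(\tau))$. Unroll (2) and use $\sum_s|[\mathcal K^s]_{ij}-\pi_j|<\infty$. This gives

$$
\Omega_{i,t}=t\bar M_t+O(1),\qquad \omega_{i,t}-\Omega_{i,t}y=t\bar f_t+\Xi_{i,t}+O(1),\tag{7}
$$

where the $O(1)$ terms have deterministic bounds and

$$
\Xi_{i,t}=\sum_{\tau<t}\sum_j[\mathcal K^{t-1-\tau}]_{ij}\hat H_{j,\tau}^T\hat V_{j,\tau}^{-1}v_j(\tau).
$$

Given the relative measurements, $\Xi_{i,t}$ is centered Gaussian with covariance at most $CtI$. Thus $\mathbb E\|\Xi_{i,t}/t\|^4\le Ct^{-2}$, and $\Xi_{i,t}/t\to0$ almost surely.

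**Lemma 1.** *Assume robust observability, and let $\mathcal G_t$ be the event that $\|e(\tau)\|\le r_*$ for all $t/2\le\tau\le t$. Then $\mathbb P(\mathcal G_t^c)\le Ce^{-ct}$, and $\bar M_t\succeq\mu I/2$ on $\mathcal G_t$. Moreover,*

$$
\mathbb E\big\|\hat y_i(t)-y-\mathbf 1_{\mathcal G_t}\bar M_t^{-1}\bar f_t\big\|^4\le Ct^{-2}.
$$

*Proof.* The first two claims follow from (4) and the definitions. On $\mathcal G_t$ and for large $t$, (7) bounds the norm in the last claim by $C(1+\|\Xi_{i,t}\|)/t$.

The positive definite priors give $\Omega_{i,t}\succeq cI$ on every sample path. By (7), $\mathbb E\|\hat y_i(t)-y\|^8\le Ct^8$. The Cauchy–Schwarz inequality now makes the contribution of $\mathcal G_t^c$ exponentially small. ∎

The remainder in Lemma 1 tends to zero almost surely and in mean square, and almost surely $\mathcal G_t$ holds for all large $t$. On $\mathcal G_t$, the quantity $\|\bar M_t^{-1}\bar f_t\|$ is bounded and comparable to $\|\bar f_t\|$. Theorem 1 therefore follows from the next lemma with $g=f$.

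**Lemma 2.** *Let $g$ be a bounded, vector-valued Borel function on $\mathbb R^N$, and define $R_\varepsilon$ with $g$ in place of $f$. Then $\bar g_t\to0$ in probability if and only if (W) holds. The probability that $\bar g_t\to0$ is one if (S) holds, and zero otherwise.*

*Proof.* We may assume that $\|g\|\le1$ and consider only $0<\varepsilon<1$. For $j\ge0$, put

$$
r_j=2^{-j},\qquad R_j=R_\varepsilon(r_j),\qquad \Lambda_j=r_j/R_j\in[1,\infty].
$$

For $r_{j+1}\le r\le r_j$ we have $\Lambda_j/2\le r/R_\varepsilon(r)\le2\Lambda_{j+1}$. Also, $R_\varepsilon$ is nonincreasing in $\varepsilon$. Hence (W) says that $\Lambda_j\to\infty$ for every $\varepsilon$, and (S) says that

$$
\sum_je^{-c\Lambda_j}<\infty\quad\text{for all }c>0\text{ and all }\varepsilon.\tag{8}
$$

*Step 1: a concentration bound.* Let $X_\tau$ be adapted with $\|X_\tau\|\le1$, and let $1\le h\le T$ be integers. We claim that

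$$
\mathbb P\Big(\max_{T<t\le2T}\Big\|\sum_{T<\tau\le t}\big(X_\tau-\mathbb E[X_\tau\mid\mathcal F_{\tau-h}]\big)\Big\|>\varepsilon T\Big)\le Ce^{-c\varepsilon^2T/h}.\tag{9}
$$

It suffices to treat one coordinate. Split the sum according to $\tau$ modulo $h$. Each class gives a martingale with at most $2T/h$ increments, each bounded by 2.

Let $Q_a$ be the maximum modulus of the martingale for class $a$. The maximal Azuma–Hoeffding inequality [17] gives $\mathbb P(Q_a>z)\le2e^{-z^2h/(16T)}$, and so $\mathbb E\,e^{Q_a^2h/(32T)}\le3$. By convexity, the average $Q=h^{-1}\sum_aQ_a$ satisfies the same moment bound. The maximum in (9) is at most $hQ$, and Markov's inequality proves the claim.

*Step 2: replacing $e$ by $b$.* We show that

$$
\bar g_t-A_t\to0\ \text{ a.s.},\qquad\text{where }A_t=\frac1t\sum_{\tau=1}^tg(b(\tau)).\tag{10}
$$

Given $\mathcal F_{\tau-h}$, both $e(\tau)$ and $b(\tau)$ are Gaussian with deterministic covariances. Rescale them by $\tau/\sqrt h$. By (4) and (5), their covariances become $\Sigma+O(h^{-1/2})$ and $\Sigma$, and their means differ by $O(h^{-1/2})$ in $L^2$. Thus (6) gives

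$$
\mathbb E\big\|\mathbb E[g(e(\tau))-g(b(\tau))\mid\mathcal F_{\tau-h}]\big\|\le Ch^{-1/2}.
$$

Take $T=2^k$ and $h=\lfloor\sqrt T\rfloor$. This bound and the bound in (9) are both summable in $k$. Consequently

$$
\frac1T\max_{T<t\le2T}\Big\|\sum_{T<\tau\le t}\big(g(e(\tau))-g(b(\tau))\big)\Big\|\to0\quad\text{a.s.}
$$

Summing over dyadic blocks proves (10). From now on we study $A_t$, and constants may depend on $\varepsilon$.

*Step 3: sufficiency.* For $T=2^k$, put

$$
U_T=\frac1T\max_{T<t\le2T}\Big\|\sum_{T<\tau\le t}g(b(\tau))\Big\|.
$$

We claim that there is $\beta\in(0,1]$ such that, for $0<\lambda\le T$,

$$
R_\varepsilon\big(3\sqrt{\lambda/T}\big)<\frac\beta{\sqrt{\lambda T}}\quad\Longrightarrow\quad\mathbb P(U_T>4\varepsilon)\le Ce^{-c\lambda}.\tag{11}
$$

By enlarging $C$, we may assume that $\lambda\ge1$ and $\mathbb P(\|Z\|>\lambda)\le\varepsilon$. Set $h=\lfloor T/\lambda\rfloor$ and $\rho=\beta/\sqrt{\lambda T}$. For $T<\tau\le2T$, the law of $b(\tau)$ given $\mathcal F_{\tau-h}$ is that of $S_{\tau-h}/\tau+(\sqrt h/\tau)Z$, and

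$$
\frac1{3\sqrt{\lambda T}}\le\frac{\sqrt h}\tau\le\frac1{\sqrt{\lambda T}}.
$$

By (6), replacing $g$ with its ball average $g_\rho$ changes the conditional expectation of $g(b(\tau))$ by at most $C\beta$. Choose $\beta$ so that this is at most $\varepsilon$.

The hypothesis of (11) gives $\|g_\rho(a)\|\le\varepsilon$ for $\|a\|\le2\sqrt{\lambda/T}$. If $\|S_{\tau-h}\|\le\sqrt{\lambda T}$, then $b(\tau)$ lies in this region with conditional probability at least $1-\varepsilon$, and so

$$
\big\|\mathbb E[g(b(\tau))\mid\mathcal F_{\tau-h}]\big\|\le3\varepsilon.
$$

The event $\max_{t\le2T}\|S_t\|>\sqrt{\lambda T}$ has probability at most $Ce^{-c\lambda}$. Together with (9), this proves (11).

Now define

$$
\lambda_k=\min\Big\{k,\ \inf_{j\ge0}\max\Big(\frac{Tr_j^2}{36},\ \frac{\beta^2}{TR_j^2}\Big)\Big\}.
$$

Let $k$ be large and $0<\lambda<\lambda_k$. Choose $j$ with $r_j/2<3\sqrt{\lambda/T}\le r_j$. Then $Tr_j^2/36<\lambda$, which forces $\beta^2/(TR_j^2)>\lambda$. The hypothesis of (11) therefore holds. Letting $\lambda\uparrow\lambda_k$ yields

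$$
\mathbb P(U_T>4\varepsilon)\le Ce^{-ck}+C\sup_j\exp\Big[-c\Big(Tr_j^2+\frac1{TR_j^2}\Big)\Big].\tag{12}
$$

Terms with $R_j=0$ vanish. For the others, put $w=Tr_jR_j$. Since $\Lambda_j\ge1$,

$$
Tr_j^2+\frac1{TR_j^2}=\Lambda_j(w+w^{-1})\ge\Lambda_j+\tfrac12(w+w^{-1}).
$$

As $k$ varies, $w$ runs through a geometric sequence of ratio 2. The sum of $e^{-c(w+1/w)/2}$ over such a sequence is bounded independently of its starting point. Summing (12) gives

$$
\sum_k\mathbb P(U_{2^k}>4\varepsilon)\le C+C\sum_je^{-c\Lambda_j}.
$$

Under (S), the Borel–Cantelli lemma gives $U_{2^k}\to0$ almost surely.

Under (W), the supremum in (12) tends to zero. Indeed, the terms with large $j$ are uniformly small, and each fixed term vanishes as $T\to\infty$. Since $U_T\le1$, it follows that $U_{2^k}\to0$ in $L^1$.

In both cases the convergence passes to $A_t$, because $\|A_t\|\le t^{-1}+\sum_{2^k<t}(2^k/t)U_{2^k}$.

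*Step 4: trapping the error.* We claim that there are $C_*,\eta_0>0$, depending only on $\varepsilon$ and $\Sigma$, with the following property. Fix a negative power of two $\eta\le\eta_0$ and a number $K\ge1$. Let $j$ be large, with $\Lambda_j<\infty$, and let $m\ge C_*\sqrt\eta\,\Lambda_j$ be an integer. Put $T=m4^j$ and

$$
E=\Big\{\Big\|\sum_{T<\tau\le(1+\eta)T}g(b(\tau))\Big\|\ge\frac{\varepsilon\eta T}8\Big\},\qquad 
J=\Big\{\|b(T/2)\|\le\frac K{\sqrt T}\Big\}.
$$

Then, for a constant $c_{\eta,K}>0$ independent of $j$ and $m$,

$$
\mathbb P(E\mid\mathcal F_{T/2})\ge c_{\eta,K}\,e^{-C_*m}\,\mathbf 1_J.\tag{13}
$$

To prove this, divide the time window into $m$ blocks of length $h=\eta4^j$. The typical displacement of $b$ over one block is

$$
\sigma=\frac{\sqrt h}T=\frac{\sqrt\eta\,r_j}m\le\frac{R_j}{C_*}.
$$

Choose a ball in $B(0,r_j)$ of radius at least $R_j/2$, and a unit vector $l$, such that $\phi=l^Tg$ has mean greater than $\varepsilon$ on the ball. Define

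$$
\psi(a)=\frac1h\sum_{p=1}^h\mathbb E\,\phi\big(a+\sigma\sqrt{p/h}\,Z\big).
$$

Translating the ball by $v$ changes the mean of $\phi$ by at most $C\|v\|/R_j$. The means of $\psi$ and $\phi$ on the ball thus differ by at most $C\sigma/R_j$. If $C_*$ is large, there is consequently a point $a\in B(0,r_j)$ with $\psi(a)\ge3\varepsilon/4$.

Consider a block $(s,s+h]$ that starts with $\|b(s)-a\|\le\gamma\sigma$, where $\gamma\le1$ will be chosen below. Condition on $\mathcal F_s$. By (5), for $1\le p\le h$, the vector $(b(s+p)-a)/\sigma$ is Gaussian. Its mean has norm at most

$$
\gamma+\frac{hr_j}{T\sigma}=\gamma+\sqrt\eta,
$$

and its covariance is $(p/h)\Sigma$ times a factor in $[(1+\eta)^{-2},1]$.

By (6), we can choose $\gamma$ and $\eta_0$, depending only on $\varepsilon$ and $\Sigma$, with the following effect. For $p\ge\varepsilon h/16$, the conditional mean of $\phi(b(s+p))$ is within $\varepsilon/8$ of the corresponding expectation in $\psi(a)$. The smaller values of $p$ change the block average by at most $\varepsilon/8$. Hence

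$$
X=\frac1h\sum_{p=1}^h\phi(b(s+p))\quad\text{satisfies}\quad\mathbb E[X\mid\mathcal F_s]\ge\frac\varepsilon2.
$$

We reserve the end of the block for returning to $a$. Let $h'=h-\lfloor\varepsilon h/16\rfloor$, and let $X'$ be the part of $X$ with $p\le h'$. Then $|X-X'|\le\varepsilon/16$ and $X'\le1$. So $X'\ge3\varepsilon/16$ with conditional probability at least $\varepsilon/4$. For a sufficiently large $K_1=K_1(\varepsilon,\Sigma)$, the event

$$
\{X'\ge3\varepsilon/16,\ \ \|b(s+h')-a\|\le K_1\sigma\}
$$

has conditional probability at least $\varepsilon/8$.

On this event $X\ge\varepsilon/8$, whatever happens in the rest of the block. Moreover, given $\mathcal F_{s+h'}$, the vector $(b(s+h)-a)/\sigma$ is Gaussian, with mean of norm at most $K_1+1$ and covariance between $\varepsilon\Sigma/128$ and $\Sigma$. It falls in $B(0,\gamma)$ with probability bounded below. Thus

$$
\mathbb P\big(X\ge\varepsilon/8,\ \|b(s+h)-a\|\le\gamma\sigma\mid\mathcal F_s\big)\ge p_0>0,
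$$

where $p_0$ depends only on $\varepsilon$ and $\Sigma$. If $\|b(T)-a\|\le\gamma\sigma$, all $m$ blocks succeed with conditional probability at least $p_0^m$, and then $E$ occurs.

It remains to reach $a$ at time $T$. Given $\mathcal F_{T/2}$, on $J$, the vector $\sqrt T\,b(T)$ is Gaussian with covariance $\Sigma/2$ and mean of norm at most $K$. It must fall in a ball of radius $\gamma\sqrt{\eta/m}$ whose center has norm at most $\sqrt m$. This has probability at least

$$
c\,(\eta/m)^{N/2}e^{-C(m+K^2)}.
$$

Multiplying by $p_0^m$ and enlarging $C_*$ proves (13). The constant $C_*$ does not depend on $\eta$ or $K$.

*Step 5: necessity.* On $E$ we have

$$
\|(1+\eta)A_{(1+\eta)T}-A_T\|\ge\varepsilon\eta/8.\tag{14}
$$

If (W) fails, then for some $\varepsilon$ a subsequence of $\Lambda_j$ is bounded. Along it we can keep $m$ fixed, and (13) bounds $\mathbb P(E)$ away from zero. By (14), $A_t$ does not tend to zero in probability.

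If (S) fails, then $\sum_je^{-c_0\Lambda_j}=\infty$ for some $c_0$ and $\varepsilon$. Choose $\eta$ so small that $4C_*^2\sqrt\eta\le c_0$. For large $j$ with $\Lambda_j<\infty$, let $m_j$ be the least number in $\{1,4,16,\dots\}$ that is at least $C_*\sqrt\eta\,\Lambda_j$. Then $C_*m_j\le C_*+c_0\Lambda_j$, so the numbers $a_j=e^{-C_*m_j}$ have infinite sum.

Indices with the same value of $T_j=m_j4^j$ have distinct values of $m_j$. In each such group, keep only the index with the least $m_j$. This loses at most a constant factor in the sum. The remaining $T_j$ are distinct powers of four, so the intervals $[T_j/2,(1+\eta)T_j]$ are disjoint. Order them in time, and let $E_j,J_j$ be the events of Step 4.

By (13) and the conditional Borel–Cantelli lemma [18], infinitely many $E_j$ occur almost surely on the event that $Q=\sum_ja_j\mathbf 1_{J_j}$ is infinite. Each $J_j$ has probability $p_K=\mathbb P(\|Z\|\le K/\sqrt2)$. For every $z>0$,

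$$
z\ge\mathbb E[Q;\,Q\le z]\ge\sum_ja_j\big(p_K-\mathbb P(Q>z)\big).
$$

Since $\sum_ja_j=\infty$, this forces $\mathbb P(Q>z)\ge p_K$, and hence $\mathbb P(Q=\infty)\ge p_K$. The events $E_j$ do not depend on $K$, and $p_K\to1$ as $K\to\infty$. So infinitely many $E_j$ occur almost surely. By (14), the probability that $A_t\to0$ is zero. ∎

## Appendix B: Proof of Theorem 2

For a configuration $\xi\in\mathbb R^N$, let $\Phi(\xi)$ list the entries of all the matrices $(H_j^TV_j^{-1})(\xi_j)$ and $(H_j^TV_j^{-1}H_j)(\xi_j)$. We show that, for almost every $x$, the function $g(u)=\Phi(x+u)-\Phi(x)$ satisfies (S).

By the Lebesgue differentiation theorem and the theorems of Lusin and Egorov, almost all of $\mathbb R^N$ is covered by countably many compact sets $F$ with two properties:

- The restriction of $\Phi$ to $F$ is continuous.
- The mean of $\|\Phi-\Phi(a)\|$ over $B(a,\rho)$ tends to zero as $\rho\to0$, uniformly in $a\in F$.

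Fix such a set $F$, a point $x\in F$, and $\varepsilon>0$. Suppose that a ball of radius $\rho$ inside $B(x,r)$ contains a point $a\in F$. This ball occupies a fraction $2^{-N}$ of $B(a,2\rho)$. By the two properties, the mean of $\Phi$ over it is within $\varepsilon$ of $\Phi(x)$ once $r$ is small.

Thus, for small $r$, every ball counted by $R_\varepsilon(r)$ misses $F$ after translation by $x$. On the concentric ball of half its radius, the distance to $F$ is at least half its radius. For large $j$, it follows that

$$
R_j^{N+1}\le C\int_{B(x,r_j)}\operatorname{dist}(\xi,F)\,d\xi.
$$

Divide by $r_j^{N+1}$ and sum over large $j$ to obtain

$$
\sum_{j\ge j_0}\Lambda_j^{-(N+1)}\le C\int_{B(x,1)}\frac{\operatorname{dist}(\xi,F)}{\|\xi-x\|^{N+1}}\,d\xi.
$$

The right side is the Marcinkiewicz integral [10]. Its integral over $x\in F$ is finite by Tonelli's theorem, because $\int_F\|\xi-x\|^{-N-1}dx\le C/\operatorname{dist}(\xi,F)$ for $\xi\notin F$. It is therefore finite outside a null set that does not depend on $\varepsilon$. Since $e^{-c\Lambda}\le C\Lambda^{-(N+1)}$, condition (8) holds outside that set.

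Let $\mathcal Z$ be the union of the null sets above. For $x\notin\mathcal Z$, Lemma 2 shows that the time average of $\Phi(\hat x(\tau))$ tends to $\Phi(x)$ almost surely. Hence $\bar M_t\to M(0)$ and $\bar f_t\to0$ almost surely. If $M(0)\succ0$, then (7) gives $\hat y_i(t)\to y$ almost surely. The mean-square statement follows from Theorem 1(a). ∎

## Appendix C: Proof of Theorem 3

Realize $S_\tau$ as $W(\tau)$. Let $\Theta^t\in\mathcal S$ record the fractions of $[0,t]$ that the paths $W_j$ spend in the cones $C_{jc}$. By Brownian scaling, $\Theta^t$ has the law of $\Theta$.

By (10), we may replace $e(\tau)$ with $b(\tau)=W(\tau)/\tau$ in $\bar M_t$ and $\bar f_t$. Almost surely $b(\tau)\to0$, and $b(\tau)$ avoids the hyperplanes bounding the cones. For large $\tau$, the values $M(b(\tau))$ and $f(b(\tau))$ are therefore determined by the cones containing the vectors $W_j(\tau)$.

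Let $I_\tau$ indicate that $W$ meets one of these hyperplanes during $[\tau-1,\tau]$. A scalar Brownian motion has a zero in this interval with probability $O(\tau^{-1/2})$. Hence $\sum_\tau I_\tau/\tau<\infty$ almost surely, and Kronecker's lemma gives $t^{-1}\sum_{\tau\le t}I_\tau\to0$. The discrete and continuous occupation fractions thus differ by $o(1)$. Lemma 1 now gives

$$
\hat y_i(t)-Y(\Theta^t)\to0\quad\text{a.s.}\tag{15}
$$

The convergence also holds in mean square, because $\mathbf 1_{\mathcal G_t}\bar M_t^{-1}\bar f_t$ and $Y$ are bounded. This proves the limit law and the error formula.

Next, the law of $\Theta$ has support $\mathcal S$. Given $\theta\in\mathcal S$, take for each $j\ge2$ a piecewise linear path from the origin that moves quickly between interior points of the cones and rests in $C_{jc}$ for a time close to $\theta_{jc}$. These paths meet the hyperplanes at only finitely many times. All uniformly close paths therefore have nearly the same occupation times, and they form a set of positive Wiener measure.

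The process $e^{-s/2}W(e^s)$ is a stationary, mixing Ornstein–Uhlenbeck process. So the sequence $\Theta^{2^k}$ is stationary and ergodic. Almost surely it visits every nonempty relatively open subset of $\mathcal S$ infinitely often. Since $Y$ is continuous and $\mathcal S$ is compact, (15) identifies the set of limit points as $Y(\mathcal S)$. ∎

## Appendix D: Proof of Theorem 4

Cellular models take finitely many values. Hence robust observability, (4), and Lemma 1 hold with uniform constants on the support of $q$. Put

$$
\Psi_t(x)=\mathbb E\big[\mathbf 1_{\mathcal G_t}\|\bar M_t^{-1}\bar f_t\|^2\ \big|\ x\big].
$$

We show that $\sqrt t\int q\Psi_t$ has the stated finite limit. This suffices, since the remainder in Lemma 1 then changes the mean-square error by $O(t^{-3/4})$.

The mismatch $f(u)$ vanishes for $\|u\|<\operatorname{dist}(x,\Gamma)$. By (4),

$$
\Psi_t(x)\le\frac Ct\sum_{\tau=1}^te^{-c\tau\operatorname{dist}(x,\Gamma)^2}\le C\min\Big\{1,\frac1{t\operatorname{dist}(x,\Gamma)^2}\Big\}.
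$$

Up to a null set, partition $\mathbb R^N$ according to the nearest hyperplane of $\Gamma$. In each part, write $x=x'\pm w\varsigma\nu/\sqrt t$, with $x'$ on that hyperplane and $w>0$. Then $\sqrt t\,dx=\varsigma\,dw\,dA(x')$. The integrand is bounded by $C\min\{1,w^{-2}\}$ and vanishes for $x'$ outside a bounded set. By dominated convergence, it remains to find its pointwise limit.

Fix $w$ and a point $x'$ that lies on only one hyperplane. For large $t$, the point $x$ belongs to the corresponding part, and $q(x)\to q(x')$. We may assume that $q(x')>0$. By (4), the expected fraction of times at which the estimate reaches or crosses any other hyperplane tends to zero.

The estimate is on the wrong side of the nearest hyperplane when $\mp\nu^Te(\tau)>w\varsigma/\sqrt t$. For $s\in[\tau,\tau+1]$, the difference $e(\tau)-W(s)/s$ is $O(1/\tau)$ in $L^2$, and $\nu^TW(s)/s$ has density at most $C\sqrt\tau$. Replacing $e(\tau)$ by $W(s)/s$ therefore changes the side with probability $O(\tau^{-1/4})$. Up to an error that vanishes in $L^1$, the fraction of time on the wrong side is

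$$
\frac1t\int_0^t\mathbf 1\{\mp\nu^TW(s)>w\varsigma s/\sqrt t\}\,ds.
$$

By scaling, this has the law of $\Theta_w$. Hence $\Psi_t(x)\to\mathbb E\|Y_{x'}^\pm(\Theta_w)-y\|^2$. ∎

## Appendix E: Proof of Proposition 1

Fix $x$. For large $\tau$, a sensor can choose a wrong sign pattern only if $\|e(\tau)\|\ge c\tau^{-1/4}$. By (4), this has probability at most $Ce^{-c\sqrt\tau}$. Thus, outside an event of probability at most $Ce^{-ct^{1/4}}$, all models used after time $\sqrt t$ are correct. The calculation leading to (7) then gives

$$
\Omega_{i,t}=tM(0)+O(\sqrt t),\qquad\omega_{i,t}-\Omega_{i,t}y=\Xi_{i,t}+O(\sqrt t).
$$

Treating the exceptional event as in Lemma 1, we obtain $\mathbb E\|\hat y_i(t)-y\|^4\le Ct^{-2}$. This gives the mean-square bound and, by the Borel–Cantelli lemma, almost sure convergence. ∎
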